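\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\fm}{f_y^{\max}}

\begin{document}

\title{Thresholds for $k$-Fold First Collisions within a Swarm under Bounded Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shepherding, an external force guides a swarm of agents (sheep) that attract and repel one another. Deng, Li, Ogura, and Wakamiya showed that the sheep do not collide while this force is smaller than their short-range repulsion $M_b$. We study what a bound on the force guarantees beyond that level. Allowing arbitrary forces of size at most $\fm$ on each sheep, we ask when the first collision can bring $k$ sheep to one point. For every even $k$, this can happen from some initial placement if and only if $\fm>M_b\sqrt{(k^2-1)/3}$. For odd $k$, the threshold is strictly larger than this expression and at most $M_b\sqrt{(k^2-1)/3+1/9}$. The latter value is exact for $k=3$ and for all sufficiently large odd $k$. The collisions are produced by two nested arrangements of sheep, which need about nine percent less force than a regular polygon for large $k$.
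\end{abstract}

\section{Introduction}

Animal groups and robot teams are often modeled by agents that attract each other at long range and repel each other at short range~\cite{gazi}. In \emph{shepherding}, such agents (sheep) are steered by the force of an external agent (shepherd)~\cite{long}. Since the repulsion of a physical agent is bounded, a strong external force may press sheep together.

Several studies give conditions that exclude collisions. Ha et al.~\cite{ha} treated the swarmalator model. Drawing on their argument, Deng et al.~\cite{deng} analyzed a shepherded swarm whose repulsion has constant size $M_b$ at short range. They showed that no collision occurs if the maximum shepherd force $\fm$ is less than $M_b$, assuming that the first collision takes place at a single location, and they asked for necessary and sufficient conditions. More recently, Rosenzweig et al.~\cite{rsw} proved noncollision and time-uniform separation for particle flows with energy kernels. These include repulsion of constant size, with an external field generated by a target density.

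However, these results do not tell us how many agents a force of a given size can bring together. The number of particles in a collision has been studied for the stochastic, attractive Keller--Segel system~\cite{fournier}, but we know of no sharp result for bounded repulsion. The best bound that we know is implicit in~\cite{deng}. That proof uses the shepherd force only through its size, and if the number $k$ of colliding sheep is retained in its estimates, it excludes their collision for $\fm<kM_b/2$. In the other direction, shrinking a regular $k$-gon requires a force of about $2kM_b/\pi$.

In this study, we show that for arbitrary bounded forces the threshold for a first collision of $k$ sheep is $kM_b/\sqrt3+O(M_b/k)$. We determine it exactly for all even $k$, for $k=3$, and for all sufficiently large odd $k$. The answer depends on the parity of $k$. Simultaneous collisions at other locations are allowed throughout.

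Our starting point is the sum of pairwise distances, which is a known Lyapunov function for attractive unit-vector interactions~\cite{karimian}. We evaluate its gradient by symmetrizing over triples of points. This device is familiar from Melnikov's work on the Cauchy kernel~\cite{melnikov}, and Fornasier et al.~\cite{fornasier} used it for the present repulsion to bound inverse moments. The new ingredients are a construction that matches the resulting bound and a modified Lyapunov function that detects parity.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:threshold} gives bounds for all $k$, which coincide for even $k$. Section~\ref{sec:odd} treats odd $k$, and Section~\ref{sec:example} gives examples.

\section{Problem statement}\label{sec:problem}

Let $\mathcal N=\{1,\dots,N\}$, and let $x_i(t)\in\mathbb R^2$ be the position of sheep $i$. As in~\cite{deng}, the dynamics are
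\begin{equation}\label{model}
\dot x_i=\sum_{j\ne i}\bigl(\phi_a(x_i-x_j)+\phi_b(x_i-x_j)\bigr)+f_{yi},
\end{equation}
where $\phi_a(x)=-m_ax$ and
\[
\phi_b(x)=\begin{cases}
M_b\,x/\norm x,&\text{if }0<\norm x\le\ell_b,\\
M_b\ell_b\,x/\norm x^2,&\text{if }\norm x>\ell_b,
\end{cases}
\]
for positive constants $m_a$, $M_b$, and $\ell_b$. The external forces $f_{yi}(t)$ are arbitrary measurable functions with
\begin{equation}\label{bound}
\norm{f_{yi}(t)}\le\fm .
\end{equation}

Since $\phi_b(0)$ is undefined, a solution is followed up to its first collision. We say that a \emph{$k$-fold collision is possible} if there are forces satisfying~\eqref{bound}, a time $t_1>0$, and an absolutely continuous solution on $[0,t_1]$ such that
\begin{itemize}
\item all positions are distinct for $t<t_1$, and
\item some point is occupied by exactly $k$ sheep at time $t_1$.
\end{itemize}

\begin{problem}\label{prb}
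Given $2\le k\le N$, find the values of $\fm$ for which a $k$-fold collision is possible.
\end{problem}

\section{Collision Threshold}\label{sec:threshold}

We first state the main result. Define
\[
\sigma_k=\sqrt{\frac{k^2-1}{3}},\qquad
c_k=\begin{cases}\sigma_k,&k\text{ even},\\ \sqrt{\sigma_k^2+1/9},&k\text{ odd}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $2\le k\le N$.
\begin{enumerate}
\item[(a)] If $\fm\le\sigma_kM_b$, no $k$-fold collision is possible.
\item[(b)] If $\fm>c_kM_b$, a $k$-fold collision is possible.
\end{enumerate}
In particular, for even $k$, a $k$-fold collision is possible if and only if $\fm>M_b\sqrt{(k^2-1)/3}$.
\end{theorem}

The idea of the proof is as follows. Among $k$ nearby distinct sheep, the net repulsions have root mean square at least $\sigma_kM_b$, and this yields (a). Equality holds for collinear sheep, but then the outer sheep carry much more than the average load. For (b), we place sheep at widely separated scales, so that every triangle is nearly degenerate, and we choose the directions so that all sheep carry the same load.

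We use the following notation. A \emph{configuration} is a finite family of distinct points $z_i\in\mathbb R^2$. Let $\delta_{ij}=\norm{z_i-z_j}$ and $u_{ij}=(z_i-z_j)/\delta_{ij}$. In a triangle $\{i,j,l\}$, possibly degenerate, the angle at $i$ satisfies $\cos\theta_i=u_{ij}^\top u_{il}$, and we put
\[
\rho_{ijl}=\cos\theta_i+\cos\theta_j+\cos\theta_l-1 .
\]
For a set $A$ of indices, let
\begin{gather*}
s_i^A=\sum_{j\in A\setminus\{i\}}u_{ij},\qquad
E_A=\sum_{\{i,j\}\subset A}\delta_{ij},\\
R_A=\sum_{\{i,j,l\}\subset A}\rho_{ijl}.
\end{gather*}
We omit $A$ when it is the whole configuration. Note that $\sum_{i\in A}s_i^A=0$, and that $s_i^A=\nabla_{z_i}E_A$ for $i\in A$.

The first lemma rests on classical trigonometry: $\rho_{ijl}$ is the ratio of the inradius to the circumradius.

\begin{lemma}\label{lem:triangle}
In every triangle,
\begin{equation}\label{tri}
\cos\theta_j+\cos\theta_l=\frac{\delta_{ij}+\delta_{il}}{\delta_{jl}}(1-\cos\theta_i).
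\end{equation}
Hence $\rho_{ijl}\ge0$, with strict inequality for noncollinear points. Moreover, if $\abs A=m\ge1$, then
\begin{equation}\label{square}
\sum_{i\in A}\norm{s_i^A}^2=m\sigma_m^2+2R_A .
\end{equation}
\end{lemma}

\begin{proof}
Adding the projection formulas $\delta_{ij}=\delta_{il}\cos\theta_i+\delta_{jl}\cos\theta_j$ and $\delta_{il}=\delta_{ij}\cos\theta_i+\delta_{jl}\cos\theta_l$ gives~\eqref{tri}. Thus
\begin{equation}\label{rho}
\rho_{ijl}=\frac{\delta_{ij}+\delta_{il}-\delta_{jl}}{\delta_{jl}}(1-\cos\theta_i),
\end{equation}
which has the stated sign. Expanding the squares in~\eqref{square} gives $m(m-1)+2\binom m3+2R_A=m\sigma_m^2+2R_A$.
\end{proof}

We now apply this notation to the positions $x_i(t)$. Let $L=N(m_a+M_b/\ell_b)$.

\begin{proposition}\label{prop:spacing}
Let $\mathcal C\subset\mathcal N$ have $k\ge2$ elements, and let $\fm\le\sigma_kM_b$. Then, at almost every time before the first collision,
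\begin{equation}\label{spacing}
\dot E_{\mathcal C}\ge k\sigma_k(\sigma_kM_b-\fm)-LE_{\mathcal C}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi(x)=\phi_b(x)-M_bx/\norm x$ and $\psi(0)=0$. This continuous function vanishes for $r=\norm x\le\ell_b$. For $r>\ell_b$, its Jacobian is symmetric with eigenvalues $-M_b\ell_b/r^2$ and $-M_b(r-\ell_b)/r^2$. Hence $\psi$ is Lipschitz with constant $M_b/\ell_b$. Setting $h_i=\sum_{j\in\mathcal N}(\phi_a+\psi)(x_i-x_j)$, we obtain
\begin{equation}\label{split}
\dot x_i=M_bs_i^{\mathcal N}+h_i+f_{yi},\qquad \norm{h_i-h_j}\le L\delta_{ij}.
\end{equation}

We substitute this into $\dot E_{\mathcal C}=\sum_{i\in\mathcal C}(s_i^{\mathcal C})^\top\dot x_i$. The unit vectors from a sheep $l\notin\mathcal C$ contribute
\[
M_b\sum_{\{i,j\}\subset\mathcal C}\bigl(u_{ij}^\top u_{il}+u_{ji}^\top u_{jl}\bigr),
\]
which is nonnegative by~\eqref{tri}. The terms $h_i$ contribute $\sum_{\{i,j\}\subset\mathcal C}u_{ij}^\top(h_i-h_j)\ge-LE_{\mathcal C}$. Let $q$ be the root mean square of $\norm{s_i^{\mathcal C}}$ over $i\in\mathcal C$. By the Cauchy--Schwarz inequality, the remaining terms contribute at least $kq(qM_b-\fm)$. Since $q\ge\sigma_k$ by~\eqref{square}, the claim follows.
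\end{proof}

We turn to the construction. The next lemma balances the loads within one group that is exposed to a constant field $g$.

\begin{lemma}\label{lem:nest}
Let $m\ge1$, $\epsilon>0$, and $g\in\mathbb R^2$ with $\norm g\ge m/3$. There is a configuration of $m$ points such that
\[
\norm{s_i+g}^2<\norm g^2+\sigma_m^2+\epsilon\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=1$ is trivial. For $m\ge2$, choose a unit vector $e$ with $g^\top e=-(m-2)/3$. Then $\norm{g-e}^2=\norm g^2+(2m-1)/3$, and
\begin{align}
\norm{g-e}^2+\sigma_{m-1}^2&=\norm g^2+\sigma_m^2,\label{old}\\
\norm{g+(m-1)e}^2&=\norm g^2+\sigma_m^2.\label{new}
\end{align}
Since $\norm{g-e}\ge\norm g$, the induction hypothesis provides $m-1$ points for the field $g-e$. Add the point $z_m=re$. As $r\to\infty$, we have $u_{im}\to-e$ for $i<m$ and $s_m\to(m-1)e$. For large $r$, the required inequality therefore follows from~\eqref{old} for $i<m$ and from~\eqref{new} for $i=m$.
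\end{proof}

In the rest of the paper, let $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. With $\omega=(b-a)/3$, direct expansion shows that
\begin{equation}\label{ck}
c_k^2=\sigma_a^2+(b-\omega)^2=\sigma_b^2+(a+\omega)^2 .
\end{equation}

\begin{proposition}\label{prop:shape}
For every $k\ge2$ and $c>c_k$, there are a configuration of $k$ points and a vector $w$ such that $\norm{s_i-w}<c$ for all $i$.
\end{proposition}

\begin{proof}
Fix a unit vector $e$, and let $w=\omega e$ and $\epsilon=c^2-c_k^2$. Lemma~\ref{lem:nest} gives a group $A$ of $a$ points for the field $g_A=(b-\omega)e$ and a group $B$ of $b$ points for the field $g_B=-(a+\omega)e$. Translate $A$ by $re$. As $r\to\infty$, the vector $s_i-w$ tends to $s_i^A+g_A$ for $i\in A$ and to $s_i^B+g_B$ for $i\in B$. By~\eqref{ck}, these limits have norm less than $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For every set $\mathcal C$ of $k$ sheep, \eqref{spacing} gives $E_{\mathcal C}(t_1)\ge \exp(-Lt_1)E_{\mathcal C}(0)>0$.

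(b) Take $z_1,\dots,z_k$ and $w$ from Proposition~\ref{prop:shape} with $c=\fm/M_b$, and let $\mathcal C=\{1,\dots,k\}$. Choose final positions $x_i^*=0$ for $i\in\mathcal C$ and distinct nonzero $x_i^*$ for $i\notin\mathcal C$. Let $G_i(x)$ be the sum in~\eqref{model}, with $M_bs_i^{\mathcal C}(x)$ subtracted if $i\in\mathcal C$. By~\eqref{split}, each $G_i$ extends continuously to a neighborhood of $x^*$.

For $\epsilon>0$, define $x_i(t)=x_i^*-(t_1-t)v_i$, where
\[
v_i=\begin{cases}G_i(x^*)+M_bw-\epsilon z_i,&i\in\mathcal C,\\ G_i(x^*),&i\notin\mathcal C.\end{cases}
\]
Then $x_i-x_j=\epsilon(t_1-t)(z_i-z_j)$ for $i,j\in\mathcal C$, so $s_i^{\mathcal C}(x(t))=s_i(z)$ for $t<t_1$. This motion solves~\eqref{model} with
\[
f_{yi}=M_b(w-s_i(z))-\epsilon z_i+G_i(x^*)-G_i(x(t))
\]
for $i\in\mathcal C$, and $f_{yi}=G_i(x^*)-G_i(x(t))$ otherwise. If $\epsilon$ and $t_1$ are small, these forces satisfy~\eqref{bound} and all positions are distinct for $t<t_1$. Exactly $k$ sheep reach the origin at time $t_1$.
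\end{proof}

\begin{remark}
If $\fm<\sigma_kM_b$, then \eqref{spacing} also limits crowding uniformly in time. As long as no collision has occurred, every set $\mathcal C$ of $k$ sheep satisfies
\[
E_{\mathcal C}(t)\ge\min\bigl\{E_{\mathcal C}(0),\,k\sigma_k(\sigma_kM_b-\fm)/L\bigr\}.
\]
\end{remark}

\begin{remark}
Part (a) applies to any number of shepherds and any force law satisfying~\eqref{bound}. Part (b) limits what can be deduced from~\eqref{bound}, and it does not assert that the particular shepherd of~\cite{deng} causes collisions. Indeed, a force field that is uniformly Lipschitz in the position of the sheep can be absorbed into $h_i$, and then the case $k=2$ of~\eqref{spacing}, with a larger $L$, excludes all collisions.
\end{remark}

\section{Odd Numbers of Sheep}\label{sec:odd}

For odd $k$, the two groups in Proposition~\ref{prop:shape} have different sizes, and the construction uses a common drift of speed $M_b/3$. The following theorem shows that a loss is unavoidable, even if the sheep change their formation over time.

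\begin{theorem}\label{thm:odd}
There is an absolute constant $k_0$ such that the following hold for odd $k$ with $3\le k\le N$.
\begin{enumerate}
\item[(a)] There is $\epsilon_k>0$, depending only on $k$, such that no $k$-fold collision is possible if $\fm\le(\sigma_k+\epsilon_k)M_b$.
\item[(b)] If $k=3$ or $k\ge k_0$, a $k$-fold collision is possible if and only if $\fm>c_kM_b$.
\end{enumerate}
\end{theorem}

We outline the proof of (b) for large $k$. We show that $E$ can fail as a Lyapunov function only when the sheep form two tight groups of sizes $a$ and $b$. For those configurations, a weighted sum of distances works instead. We then interpolate between the two functions.

For a $C^1$ function of the positive distances $\delta_{ij}$ among $k$ points, denote its partial derivatives by $w_{ij}=w_{ji}$. Its gradient with respect to $z_i$ is $p_i=\sum_{j\ne i}w_{ij}u_{ij}$. We need the inequality
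\begin{equation}\label{goal}
\mathcal I:=2\sum_i\bigl(p_i^\top s_i-c\norm{p_i}\bigr)\ge0 .
\end{equation}
Let $W$ be the maximum of finitely many such functions. We call $W$ a \emph{barrier at level $c$} if there is a constant $K>0$ such that, at every configuration of $k$ points, $E/K\le W\le KE$, and some function attaining the maximum satisfies~\eqref{goal} and $\abs{w_{ij}}\le K$.

\begin{lemma}\label{lem:barrier}
If a barrier at level $c$ exists and $\fm\le cM_b$, then no $k$-fold collision is possible.
\end{lemma}

\begin{proof}
Suppose that $\mathcal C$ is the set of all sheep at some point at time $t_1$, and that $\abs{\mathcal C}=k$. There is $d>0$ such that $\delta_{il}\ge d$ on $[0,t_1]$ for $i\in\mathcal C$ and $l\notin\mathcal C$. Hence $\norm{u_{il}-u_{jl}}\le2\delta_{ij}/d$ for $i,j\in\mathcal C$. By~\eqref{split}, the sheep in $\mathcal C$ satisfy $\dot x_i=M_bs_i^{\mathcal C}+\tilde h_i+f_{yi}$, where $\norm{\tilde h_i-\tilde h_j}\le L'\delta_{ij}$ for a constant $L'$.

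The value of $W$ on these sheep is locally Lipschitz on $[0,t_1)$. At almost every time, its derivative equals that of any function attaining the maximum. Thus \eqref{goal} gives
\[
\dot W\ge\sum_{\{i,j\}\subset\mathcal C}w_{ij}u_{ij}^\top(\tilde h_i-\tilde h_j)\ge-K^2L'W .
\]
So $W$ stays bounded away from zero, which contradicts $W\le KE_{\mathcal C}\to0$.
\end{proof}

To verify~\eqref{goal}, we use the following identity, valid for $\lambda>0$:
\begin{multline}\label{complete}
2(p^\top s-c\norm p)=\lambda\bigl[\norm s^2-c^2-\norm{s-p/\lambda}^2\\
+(\norm p/\lambda-c)^2\bigr].
\end{multline}
Define
\[
S_c=\sum_i(\norm{s_i}-c)^2+2R .
\]
For the function $E$ we have $p_i=s_i$, so \eqref{square} and \eqref{complete} with $\lambda=1$ give
\begin{equation}\label{IE}
\mathcal I=S_c-k(c^2-\sigma_k^2).
\end{equation}

Next, consider a partition into sets $A$ and $B$ of sizes $m$ and $n$. Summing over triangles with $i\in A$ and $\{j,l\}\subset B$, put
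\[
X_B=\sum(\cos\theta_j+\cos\theta_l),\qquad Y_B=\sum(1-\cos\theta_i).
\]
Define $X_A$ and $Y_A$ by exchanging $A$ and $B$. By~\eqref{tri}, $X_A\ge Y_A\ge0$ and $X_B\ge Y_B\ge0$. Moreover, $X_B\ge2Y_B$ if
\begin{equation}\label{sep}
\delta_{ij}+\delta_{il}\ge2\delta_{jl}\quad\text{for all }i\in A,\ \{j,l\}\subset B.
\end{equation}
We have $\sum_{i\in A}(s_i^A)^\top s_i^B=X_A$ and $\sum_{i\in A}\norm{s_i^B}^2=mn^2-2Y_B$. Therefore, by~\eqref{square},
\begin{equation}\label{part}
\sum_{i\in A}\norm{s_i}^2\ge m(\sigma_m^2+n^2)+2X_A-2Y_B,
\end{equation}
and likewise for $B$. We also note that
\begin{equation}\label{imbalance}
\sigma_m^2+n^2=\sigma_k^2+\tfrac23n(n-m).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $k\ge3$ be odd, let $\abs A=a$, and let $B$ be the complement of $A$. Define
\begin{gather*}
\alpha=\frac b{b-1/3},\qquad \beta=\frac a{a+1/3},\\
W_A=E+(\alpha-1)E_A-(1-\beta)E_B .
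\end{gather*}
Then $W_A$ satisfies~\eqref{goal} with $c=c_k$ at every configuration satisfying~\eqref{sep}.
\end{lemma}

\begin{proof}
For $i\in A$ we have $p_i=\alpha s_i^A+s_i^B$, so $s_i-p_i/\alpha=s_i^B/(3b)$. Similarly, $s_i-p_i/\beta=-s_i^A/(3a)$ for $i\in B$. All these vectors have norm at most $1/3$. Applying \eqref{complete} with $\lambda=\alpha$ on $A$ and $\lambda=\beta$ on $B$, and then~\eqref{part}, we obtain
\begin{align*}
\mathcal I\ge{}&\alpha a\bigl(\sigma_a^2+b^2-c_k^2-\tfrac19\bigr)
+\beta b\bigl(\sigma_b^2+a^2-c_k^2-\tfrac19\bigr)\\
&+2(\alpha X_A-\beta Y_A)+2(\beta X_B-\alpha Y_B).
\end{align*}
By~\eqref{ck}, the first two parentheses equal $\frac23(b-\frac13)$ and $-\frac23(a+\frac13)$. The first line is therefore $\frac23ab-\frac23ab=0$. Since $3/4\le\beta<1<\alpha\le6/5$, we have $\beta\le\alpha\le2\beta$. Together with $X_A\ge Y_A$ and $X_B\ge2Y_B$, this shows that the second line is nonnegative.
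\end{proof}

The next proposition describes the configurations for which $S_{c_k}$ is small.

\begin{proposition}\label{prop:stable}
Consider a sequence of configurations of diameter one with $k$ points, where $k\to\infty$ through odd values and $S_{c_k}=O(k)$. Along a subsequence, there are partitions into sets $A$ and $B$ of sizes $m<n$ such that:
\begin{enumerate}
\item[(i)] $m/k\to1/2$, the diameters of $A$ and $B$ tend to zero, and $\delta_{ij}\to1$ uniformly for $i\in A$ and $j\in B$;
\item[(ii)] $E_A+E_B=O(1)$;
\item[(iii)] if $k$ is large and $n-m\ge3$, then $S_{c_k}\ge k/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
The hypothesis gives $R=O(k)$ and $\norm{s_i}=c_k+O(\sqrt k)$. Hence
\begin{equation}\label{uniform}
\norm{s_i}^2=k^2/3+o(k^2)\quad\text{uniformly in }i.
\end{equation}

(i) Translate the configurations into the closed unit disc, and pass to a subsequence whose empirical measures converge weakly to a probability measure $\mu$. The support of $\mu$ lies on a line. Otherwise, small discs around three noncollinear points of the support would give order $k^3$ triangles with $\rho_{ijl}$ bounded below, contradicting $R=O(k)$.

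Let $e$ be a unit vector along this line, and take $\tau$ with $\mu\{z:e^\top z=\tau\}=0$. Let $P=\{i:e^\top z_i>\tau\}$, let $Q$ be its complement, and let $\nu=\mu\{z:e^\top z>\tau\}=\lim\abs P/k$. Consider the function of $(z,z')$ that equals
\[
\Bigl\lVert\frac{z-z'}{\norm{z-z'}}-e\Bigr\rVert\quad\text{if }e^\top z>\tau\ge e^\top z'
\]
and is zero otherwise. It is bounded, and it is continuous and zero at $(\mu\otimes\mu)$-almost every point. Thus $\sum_{i\in P}\norm{s_i^Q-\abs Qe}=o(k^2)$. Using $\sum_{i\in P}s_i^P=0$, \eqref{square}, and $R_P\le R$, we obtain
\begin{align*}
\sum_{i\in P}\norm{s_i}^2&=\sum_{i\in P}\norm{s_i^P+\abs Qe}^2+o(k^3)\\
&=\bigl(\nu^3/3+\nu(1-\nu)^2+o(1)\bigr)k^3 .
\end{align*}
By~\eqref{uniform}, this sum also equals $(\nu/3+o(1))k^3$. Hence $\nu(1-\nu)(1-2\nu)=0$. Since this holds for all but countably many $\tau$, the measure $\mu$ is the average of two point masses at $\zeta_1$ and $\zeta_2$, which for now may coincide.

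Suppose that, along a subsequence, some points $z_{i(k)}$ tend to $\zeta\notin\{\zeta_1,\zeta_2\}$. If $\zeta,\zeta_1,\zeta_2$ are not collinear, the triangles containing $i(k)$ contribute order $k^2$ to $R$, which is impossible. If they are collinear, then $s_{i(k)}/k$ tends to the average of two equal or opposite unit vectors. Its norm tends to $1$ or $0$, contradicting~\eqref{uniform}.

Thus all points are uniformly within $o(1)$ of $\{\zeta_1,\zeta_2\}$. As the diameter is one, $\norm{\zeta_1-\zeta_2}=1$. This proves (i). After passing to a subsequence, we may assume that the smaller group $A$ lies near $\zeta_1$ and that $e=\zeta_1-\zeta_2$.

(ii) Let $\bar z$ be the centroid of $A$, and put $\xi_i=e^\top(z_i-\bar z)$ for $i\in A$. Then $\sum\xi_i=0$ and $\sum\abs{\xi_i}\le2E_A/m$. By (i) and~\eqref{uniform},
\[
\norm{s_i^A+ne}^2=k^2/3+o(k^2)
\]
uniformly on $A$. Multiplying by $\xi_i$ and summing gives
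\[
\sum_{i\in A}\xi_i\norm{s_i^A}^2+2n\!\sum_{\{j,l\}\subset A}\!\delta_{jl}(e^\top u_{jl})^2=o(k)E_A .
\]
The negative $\xi_i$ sum to at least $-E_A/m$, and $\norm{s_i^A}\le m$. Hence the first sum is at least $-mE_A$. Since $m/n\to1$, we conclude that
\begin{equation}\label{long}
\sum_{\{j,l\}\subset A}\delta_{jl}(e^\top u_{jl})^2\le\bigl(\tfrac12+o(1)\bigr)E_A .
\end{equation}

For $i\in B$ and $\{j,l\}\subset A$, we have, uniformly,
\begin{align*}
1-\cos\theta_i&=\frac{\delta_{jl}^2-(\delta_{ij}-\delta_{il})^2}{2\delta_{ij}\delta_{il}},\\
\frac{\delta_{ij}-\delta_{il}}{\delta_{jl}}&=\frac{u_{jl}^\top(z_j+z_l-2z_i)}{\delta_{ij}+\delta_{il}}=e^\top u_{jl}+o(1).
\end{align*}
So \eqref{rho} yields $\rho_{ijl}=\delta_{jl}\bigl(1-(e^\top u_{jl})^2+o(1)\bigr)$. Summing and using~\eqref{long}, we get $R\ge n(\frac12-o(1))E_A$. Thus $E_A=O(1)$. The same argument applies to $B$.

(iii) By (i), condition~\eqref{sep} holds for large $k$, so $Y_B\le X_B-Y_B\le R=O(k)$. If $n-m\ge3$, then \eqref{part} and \eqref{imbalance} give $\sum_{i\in A}\norm{s_i}^2\ge m(c_k^2+k-O(1))$. By the triangle inequality in $\mathbb R^m$,
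\begin{align*}
\sqrt{S_{c_k}}&\ge\sqrt m\Bigl(\sqrt{c_k^2+k-O(1)}-c_k\Bigr)\\
&=\sqrt m\bigl(\sqrt3/2+o(1)\bigr).
\end{align*}
Hence $S_{c_k}\ge(3/8+o(1))k$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
(a) Fix an odd $k$, and let $\gamma$ be the infimum of $S_{\sigma_k}$ over configurations of $k$ points. Suppose that $\gamma=0$. By translation and scale invariance, there is a convergent sequence of configurations of diameter one with $R\to0$ and $\norm{s_i}\to\sigma_k$ for all $i$. By Lemma~\ref{lem:triangle}, the limit points are collinear.

Let $A$ consist of the $m$ indices that converge to one of the two extreme limit points, and let $B$ consist of the other $n\ge1$ indices. There is a unit vector $e$ such that $s_i^B\to ne$ for all $i\in A$. By~\eqref{square}, $\sum_{i\in A}\norm{s_i}^2\to m(\sigma_m^2+n^2)$. This limit also equals $m\sigma_k^2$, so \eqref{imbalance} gives $m=n$, which is impossible for odd $k$.

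Thus $\gamma>0$. By~\eqref{IE}, the function $E$ has $\mathcal I\ge\gamma$ at level $\sigma_k$. Since $\sum_i\norm{s_i}\le k^2$, it is a barrier at level $\sigma_k+\gamma/(2k^2)$, and Lemma~\ref{lem:barrier} applies.

(b) By Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:barrier}, it suffices to find a barrier at level $c_k$.

For $k=3$, take $W=\max_AW_A=E-\frac14\min_{i\ne j}\delta_{ij}$. The maximum is attained when $B$ is a shortest side. Then \eqref{sep} holds, and Lemma~\ref{lem:weights} shows that $W$ is a barrier.

For large $k$, fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $\abs{\chi'}\le2$. For each set $A$ of size $a$ with complement $B$, let $H_A=E_A+E_B$ and $\eta_A=k^{3/2}H_A/E$. Define the smooth function
\[
W=E+\sum_{\abs A=a}\chi(\eta_A)(W_A-E).
\]

First, we show that at most one term of the sum contributes. Let $D$ be the diameter of the configuration, and suppose that $\eta_A\le2$. Then $H_A\le\sqrt kD$. By the triangle inequality, the sum of the distances among $m$ points is at least $m-1$ times their diameter. Hence, for large $k$, both $A$ and $B$ have diameter at most $D/4$, and all distances between them are at least $D/2$. Thus \eqref{sep} holds, and two points belong to the same part exactly when their distance is at most $D/4$. Since $a\ne b$, this determines $A$.

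Second, we bound the derivatives of $W$. Both $\alpha-1$ and $1-\beta$ are at most $1/k$. So $\abs{W_A-E}\le H_A/k$ and $\abs{W-E}\le E/k$. Since $H_A\le E$, we also have $\abs{\partial\eta_A/\partial\delta_{ij}}\le\eta_A/H_A$. It follows that $\abs{w_{ij}-1}\le1/k+4/k$, and hence $\norm{p_i-s_i}\le5$. In particular,
\[
(\norm{p_i}-c_k)^2\ge\tfrac12(\norm{s_i}-c_k)^2-25 .
\]
Now \eqref{square} and \eqref{complete} with $\lambda=1$ give
\begin{equation}\label{far}
\mathcal I\ge\tfrac12S_{c_k}-\bigl(50+\tfrac19\bigr)k .
\end{equation}

Finally, suppose that for infinitely many odd $k$ some configuration has $\mathcal I<0$. Since $\mathcal I$ is scale invariant, we may assume that $D=1$. By~\eqref{far}, $S_{c_k}<101k$, so Proposition~\ref{prop:stable} applies. Take a large $k$ in the resulting subsequence, with its partition $A,B$.

If $n-m=1$, then $\abs A=a$, and (i) and (ii) give $\eta_A=O(k^{-1/2})<1$. So $W=W_A$ near the configuration, and Lemma~\ref{lem:weights} gives $\mathcal I\ge0$.

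If $n-m\ge3$, then no set $A'$ of size $a$ has $\eta_{A'}\le2$, because by (i) it would define the same partition as $A$. So $W=E$ near the configuration, and \eqref{IE} and (iii) give $\mathcal I\ge k/3-k/9>0$.

Both cases contradict $\mathcal I<0$. Hence $W$ is a barrier for all sufficiently large odd $k$. It involves none of the model parameters, so $k_0$ is absolute.
\end{proof}

\begin{remark}
The proof gives no numerical value of $k_0$. For odd $k$ with $5\le k<k_0$, we have not determined the threshold exactly. It lies in $(\sigma_kM_b,\,c_kM_b]$, an interval of length less than $M_b/(10k)$.
\end{remark}

\section{Numerical Examples}\label{sec:example}

The case $k=4$ can be checked by hand. Place the sheep at the corners of a rectangle whose diagonal makes an angle $\varphi$ with one side. Every sheep has
\[
\norm{s_i}^2=(1+\cos\varphi)^2+(1+\sin\varphi)^2 .
\]
The square gives $\norm{s_i}=1+\sqrt2$. As $\varphi\to0$, this value decreases to $\sqrt5=\sigma_4$, so thin rectangles approach the threshold.

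Table~\ref{tab} evaluates the thresholds and compares them with the two bounds mentioned in the introduction. For the regular $k$-gon, $\norm{s_i}=\sum_{j=1}^{k-1}\sin(\pi j/k)=\cot(\pi/2k)$. The ratio of the threshold to this value tends to $\pi/(2\sqrt3)\approx0.907$.

\begin{table}[tb]
\centering
\caption{Values of $\fm/M_b$ for a $k$-fold collision}\label{tab}
\begin{tabular}{rccc}
\hline
$k$ & Method of~\cite{deng} & Threshold & Regular $k$-gon\\
\hline
2 & 1 & 1 & 1\\
3 & 1.5 & $5/3$ & 1.732\\
4 & 2 & 2.236 & 2.414\\
5 & 2.5 & 2.828 to 2.849 & 3.078\\
10 & 5 & 5.745 & 6.314\\
50 & 25 & 28.862 & 31.821\\
200 & 100 & 115.469 & 127.321\\
\hline
\end{tabular}
\end{table}

The value $k/2$ in the second column has a simple meaning for even $k$. A force just above $kM_b/2$ pushes two tight groups of $k/2$ sheep toward each other, and so decreases the sum of squared distances used in~\cite{deng}. However, it cannot also hold each group together. The identity $\sigma_k^2=(k/2)^2+\sigma_{k/2}^2$ shows that the costs of these two tasks add in squares.

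\section{Conclusion and Future works}

We studied how large arbitrary bounded forces must be for the first collision in a swarm to involve $k$ sheep at one point. The threshold is $M_b\sqrt{(k^2-1)/3}$ for every even $k$. It is $M_b\sqrt{(k^2-1)/3+1/9}$ for $k=3$ and all sufficiently large odd $k$. In these cases it is independent of the swarm size, the attraction gain, and the range $\ell_b$. We expect the second formula to hold for every odd $k$, but finitely many cases are not covered by our proof. It also remains to determine the initial placements from which the sheep can be gathered just above the threshold.

\end{document}
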